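# The Doubly Stochastic Graph Distance Is Universal for Linear Programming Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bento and Ioannidis gave two tractable relaxations of the chemical distance between graphs. On undirected graphs, their orthogonal relaxation is a norm of the difference of two spectra. We show that their doubly stochastic relaxation has a far more complicated geometry.

Under every entry-wise or operator $p$-norm, weighted undirected graphs on $n$ nodes contain, with distortion $1+\varepsilon$, the unit ball of every norm of extension complexity at most $n/16$. They also contain an $\ell_\infty$ cube of dimension $\Omega(n^2)$. Both orders of growth are optimal. For the entry-wise $1$-norm we prove a converse: a unit ball that embeds with distortion $D$ is within a factor $D$ of a polytope of extension complexity at most $3n^2$.

Consequently, already for polynomially bounded integer weights, embedding the relaxed distance in Hilbert space or $L_1$ requires distortion $\Omega(n)$. Approximating it within a constant factor requires $\Omega(n^2)$ bits of communication, whereas $O(n\log^2 n)$ bits suffice for the NP-hard chemical distance itself. For simple graphs we prove a distortion bound of $\Omega(n^{1/3})$ under the entry-wise $1$-norm, the Frobenius norm and the operator $2$-norm.

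## 1 Introduction

A graph distance is easiest to use when it can be read off from feature vectors. Each graph is then processed once, and the tools of Euclidean data analysis apply. Bento and Ioannidis [1] studied the distances

$$d_S(A,B)=\min_{P\in S}\|AP-PB\|.$$

Permutation matrices and the Frobenius norm give the *chemical distance*, which is NP-hard to compute [2]. They showed that two relaxations are tractable pseudometrics on undirected graphs.

The first takes $S$ to be the orthogonal group. Under the Frobenius norm it equals the Euclidean distance between sorted spectra, so it has exact feature vectors. The second takes $S$ to be the set $\mathbb W^n$ of doubly stochastic matrices:

$$d(A,B)=\min_{P\in\mathbb W^n}\|AP-PB\|.\tag{1}$$

Evaluating (1) means solving a convex program in $n^2$ variables for each pair of graphs.

One may hope to improve on this. The equation $d(A,B)=0$ is decided by a canonical invariant, the Weisfeiler–Leman coloring [3], and a quantitative version of that invariant might play the role of the spectrum. We show that every Euclidean or $L_1$ feature map loses a polynomial factor. The reason is that (1) can imitate any norm defined by a linear program.

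**Contributions.**

- We embed the unit ball of any norm described by $m$ linear inequalities, with auxiliary variables allowed, in weighted graphs on $16m$ nodes (Theorem 1). We embed the cube of dimension $\binom m2$ in weighted graphs on $8m$ nodes (Theorem 2). The distortion is $1+\varepsilon$ under every entry-wise or operator norm.
- We show that both node counts are optimal up to constants in the worst case. For the entry-wise $1$-, $2$- and $\infty$-norms, only norms that are approximable by small linear programs can be embedded (Theorem 3).
- We deduce a distortion bound of $\Omega(n)$ for embedding weighted graphs in Hilbert space or $L_1$. A separate construction gives $\Omega(n^{1/3})$ for simple graphs under three standard norms, including both variants of (1) implemented in [1] (Theorems 4 and 5).
- We show that, for polynomially bounded integer weights, relaxing the chemical distance raises the communication needed for a constant-factor approximation from $O(n\log^2n)$ to $\Omega(n^2)$ (Theorem 6).

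**Related Work.** Grohe [4] surveys graph distances and their relaxations. Böker [5] studied (1) under the operator $2$-norm and the cut norm, calling it the *tree distance*. He proved that dense graphs are close in this distance exactly when their tree homomorphism densities are close. This is a qualitative feature map, and Theorem 5 limits how faithful any such map can be.

The closest lower bound we know is due to Blum-Smith, Derksen, Mixon, Qaddura and Vose [6]. They show that the Euclidean distortion of the unrelaxed distance on weighted graphs is unbounded as $n$ grows. Khot and Naor [7] proved non-embeddability results for quotient and transportation metrics. We know of no earlier distortion bound for (1), and no earlier description of the norms it contains.

Extension complexity originates with Yannakakis [8]. Theorem 1 is similar in spirit to the universality of three-way transportation polytopes, proved by De Loera and Onn [9]. Our rigidity condition is related to the stability analysis of Aflalo, Bronstein and Kimmel [10]. We also use differentiation of Lipschitz maps in the manner of Kirchheim [11], the parity gadget of Cai, Fürer and Immerman [12], and a Hilbert space form of the metric cotype inequality of Mendel and Naor [13].

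## 2 Notation and Preliminaries

**Graphs and Matrix Norms.** As in [1], a weighted undirected graph is an element of $\mathbb S^n$, the real symmetric $n\times n$ matrices. Loops are allowed. A *simple* graph has entries in $\{0,1\}$ and zero diagonal. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $[A,B]=AB-BA$.

Unless stated otherwise, $\|\cdot\|$ is an arbitrary entry-wise or operator $p$-norm, with $p\in\mathbb N_+\cup\{\infty\}$. The largest absolute entry of $M$ is denoted $|M|$, so that

$$|M|\le\|M\|\le n^2|M|.$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**The Relaxed Distance.** Multiplying by a doubly stochastic matrix on either side does not increase $\|\cdot\|$, and $d$ satisfies the triangle inequality [1, Lemmas 1 and 6]. Also,

$$d(A,B)\le\|A-B\|,\qquad d(\alpha A+\beta J,\alpha B+\beta J)=|\alpha|\,d(A,B).$$

Under operator norms $d$ need not be symmetric. Our estimates hold for all ordered pairs, so our embeddings and the resulting lower bounds also apply to the symmetric extension $d(A,B)+d(B,A)$ of [1].

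**Embeddings.** A map $f$ from a space with distance $d_1$ to a space with distance $d_2$ has *distortion* $D$ and *scale* $\lambda>0$ if

$$\lambda\,d_1(x,y)\le d_2(f(x),f(y))\le D\lambda\,d_1(x,y)\quad\text{for all }x,y.$$

No regularity of $f$ is assumed.

**Extension Complexity.** For a polytope $Q$, let $\operatorname{xc}(Q)$ be the least number of facets of a polytope that maps affinely onto $Q$. Throughout, $X$ is a nonzero finite-dimensional normed space with unit ball $B_X$.

## 3 A Universal Graph Metric

We first show that every norm with a small linear program occurs inside (1).

**Theorem 1.** *Suppose that $B_X$ is a polytope, $n\ge16\operatorname{xc}(B_X)$ and $0<\varepsilon<1$. Then $B_X$ embeds in $(\mathbb S^n,d)$ with distortion $1+\varepsilon$. The embedding is affine, uses weights in $[0,1]$, and has scale at least $(\varepsilon/n)^{O(1)}$.*

For the cube, the number of nodes can be as small as the square root of the dimension, up to a constant.

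**Theorem 2.** *Let $n\ge16$ and $N=\binom{\lfloor n/8\rfloor}{2}$. The conclusions of Theorem 1 hold for $X=\ell_\infty^N$.*

Both theorems apply to the Frobenius norm, although that norm is Euclidean. The polyhedral geometry comes from the constraints $P_{uv}\ge0$. The next theorem shows that little more can be embedded.

**Theorem 3.**

*(a) If $B_X$ embeds in $(\mathbb S^n,d)$ with finite distortion, then $\dim X\le n(n+1)/2$.*

*(b) Suppose that $B_X$ embeds with distortion $D$. If $\|\cdot\|$ is the entry-wise $1$- or $\infty$-norm, there is a polytope $Q$ with $Q\subseteq B_X\subseteq DQ$ and $\operatorname{xc}(Q)\le3n^2$. For the Frobenius norm and $0<\varepsilon<1$, the same holds with $(1+\varepsilon)D$ in place of $D$ and $\operatorname{xc}(Q)=O(n^2\log(2/\varepsilon))$.*

*(c) For every $n$ there are $\varepsilon>0$ and a two-dimensional $X$ with $\operatorname{xc}(B_X)\le96n$ such that $B_X$ does not embed in $(\mathbb S^n,d)$ with distortion $1+\varepsilon$.*

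Thus, under the entry-wise $1$-norm, extension complexity $n/16$ is sufficient for embedding, and approximate extension complexity $3n^2$ is necessary. Part (c) and Theorem 2 show that neither order of growth can be improved.

### 3.1 Proof of Theorems 1–3

We use five lemmas, proved in Appendix A. The first two describe $d$ at small scales.

Identify a partition of $[n]$ with the matrix $\Pi\in\mathbb W^n$ that averages over its classes. Define

$$\mathbb S_\Pi=\{A\in\mathbb S^n:A=\Pi A\Pi\},$$

$$\mathcal L_\Pi=\{L=\Pi L\Pi:\ L\mathbf 1=L^\top\mathbf 1=0,\ L_{uv}\ge0\text{ for }u,v\text{ in different classes}\}.$$

Call $A\in\mathbb S_\Pi$ *$\kappa$-rigid for $\Pi$* if $|L|\le\kappa\,|[A,L]|$ for all $L\in\mathcal L_\Pi$. Call it *rigid* if this holds for some $\kappa>0$. For rigid $A$ and $E\in\mathbb S_\Pi$, put

$$\tau_A(E)=\min_{L\in\mathcal L_\Pi}\|E+[A,L]\|.\tag{2}$$

**Lemma 1.** *Let $A$ be $\kappa$-rigid for $\Pi$. Then $|L|\le2\kappa\|E+[A,L]\|$ for all $E\in\mathbb S_\Pi$ and $L\in\mathcal L_\Pi$. The minimum in (2) is attained, and $\tau_A$ is continuous, positively homogeneous, and positive on nonzero $E$. If $B,C\in\mathbb S_\Pi$ satisfy $|B-A|,|C-A|\le\delta$, and $\theta=4n^3\kappa\delta\le1$, then*

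$$(1-\theta)\,\tau_A(B-C)\le d(B,C)\le(1+\theta)\,\tau_A(B-C).$$

**Lemma 2.** *The rigid matrices form an open subset of each $\mathbb S_\Pi$. For every $A\in\mathbb S^n$ there is a matrix $A'$, rigid for some partition, with $d(A,A')=d(A',A)=0$.*

The next lemma is the main construction. Let $\mathcal K$ be the space of antisymmetric $k\times k$ matrices with zero row sums. For a subspace $V\subseteq\mathbf 1^\perp\subset\mathbb R^k$, let $\mathcal E_V$ be the space of matrices whose rows and columns lie in $V$. For $K\in\mathcal K$, define

$$\nu_V(K)=\min\{\eta\ge0:\ K+W\ge-\eta J\text{ entry-wise for some }W\in\mathcal E_V\}.$$

**Lemma 3.** *Let $k\ge2$, $n\ge4k$ and $0<\varepsilon<1$. For every such $V$ there are $\lambda\ge(\varepsilon/n)^{O(1)}$ and an affine map $K\mapsto A_K$, from $\{K\in\mathcal K:|K|\le1\}$ to $\mathbb S^n\cap[0,1]^{n\times n}$, such that*

$$\lambda\,\nu_V(K-K')\le d(A_K,A_{K'})\le(1+\varepsilon)\lambda\,\nu_V(K-K').$$

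The idea is to rotate a base graph slightly in the direction $K$. The rotation would align the two graphs, but it has negative entries. The base graph is designed to allow only two cheap repairs. Adding an element of $\mathcal E_V$ is free, and raising all off-diagonal entries by a common amount $\eta$ has a cost proportional to $\eta$.

To apply Lemma 3 we put linear programs in a normal form.

**Lemma 4.** *If $\operatorname{xc}(B_X)=m$, there are a subspace $F\subseteq\mathbf 1^\perp\subset\mathbb R^{2m}$ and a linear map $\pi:F\to X$ with $B_X=\pi(\{w\in F:w\ge-\mathbf 1\})$.*

**Proof of Theorem 1.** Take $F,\pi$ from Lemma 4 and let $k=4m$. Place $F$ in the last $2m$ coordinates of $\mathbb R^k$, and place

$$e=\Big(1,-\tfrac1{2m-1},\dots,-\tfrac1{2m-1}\Big)$$

in the first $2m$. Let $\iota(x)\in F$ be the preimage of $x$ of least Euclidean norm, which is linear in $x$. Set

$$V=\mathbb Re\oplus\ker\pi,\qquad K_x=e\,\iota(x)^\top-\iota(x)\,e^\top\in\mathcal K.$$

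We claim that $\nu_V(K_x)=\|x\|_X$.

Let $\|x\|_X\le1$. Choose $w,w'\in F$ with entries at least $-1$ such that $\pi w=x$ and $\pi w'=-x$. Their entries sum to zero, so they are at most $2m-1$. Hence $ew^\top+w'e^\top\ge-J$. This matrix differs from $K_x$ by an element of $\mathcal E_V$, so $\nu_V(K_x)\le1$.

Conversely, let $K_x+W\ge-\eta J$ with $W\in\mathcal E_V$ and $\eta>0$. The last $2m$ entries of the first row form a vector in $\iota(x)+\ker\pi$ with entries at least $-\eta$. Thus $\|x\|_X\le\eta$, and the claim follows by homogeneity.

For $x\in B_X$ we have $|K_x|\le\|\iota(x)\|_2\le\|w\|_2\le4m$. Apply Lemma 3 to the matrices $K_x/(4m)$. ∎

**Proof of Theorem 2.** Let $m=\lfloor n/8\rfloor$, $k=2m$ and $V=\{0\}$. By antisymmetry, $\nu_V(K)=|K|$. Write $x\in[-1,1]^N$ above the diagonal of an antisymmetric $m\times m$ matrix $M_x$, and put

$$K_x=M_x\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

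Then $K_x\in\mathcal K$ and $|K_x-K_y|=\|x-y\|_\infty$. Apply Lemma 3. ∎

For the converse, we show that an arbitrary embedding can be linearized.

**Lemma 5.** *If $B_X$ embeds in $(\mathbb S^n,d)$ with distortion $D$, there are a partition $\Pi$, a matrix $A$ rigid for $\Pi$, and a linear map $\Phi:X\to\mathbb S_\Pi$ such that*

$$\|v\|_X\le\tau_A(\Phi v)\le D\|v\|_X\quad\text{for all }v\in X.$$

**Proof of Theorem 3.** The map $\Phi$ is injective, which gives (a).

For (b), let $Q=\{v:\tau_A(\Phi v)\le1\}$, so that $Q\subseteq B_X\subseteq DQ$. Under the entry-wise $1$-norm, $Q$ is the projection of

$$\Big\{(v,L,Z):\ L\in\mathcal L_\Pi,\ \ -Z\le\Phi v+[A,L]\le Z,\ \ \sum\nolimits_{i,j}Z_{ij}\le1\Big\}.$$

This set is bounded, by Lemmas 1 and 5. It is defined by equations and at most $(n^2-n)+2n^2+1\le3n^2$ inequalities. For the $\infty$-norm, fix $Z=J$ and drop the last inequality.

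For the Frobenius norm we use the theorem of Ben-Tal and Nemirovski [14]: the Euclidean ball in $\mathbb R^r$ is approximated within a factor $1+\varepsilon$ by a polytope of extension complexity $O(r\log(2/\varepsilon))$. Require $\Phi v+[A,L]$ to lie in such an inner approximation, with $r=n^2$.

For (c), let $r=3n^2+1$ and $\alpha=\pi/r$. For $0\le j<r$, let $v_j\in\mathbb R^2$ be the Euclidean unit vector at angle $(j+\frac12)\alpha$. Consider all vectors

$$\big(\tau_A(\Phi v_j)\big)_{0\le j<r}\in\mathbb R^r,$$

as $\Pi$, the rigid matrix $A$, and the linear map $\Phi:\mathbb R^2\to\mathbb S_\Pi$ vary. They form a finite union of semialgebraic images of sets of dimension at most $3n^2<r$. Their closure $\Sigma$ therefore has empty interior [15, §2.8].

Choose $\beta_j\in(\alpha/2,\alpha)$. Let $B_X$ be the polygon whose vertices are the points of the unit circle at angles $j\alpha$ and $j\alpha+\beta_j$, together with their negatives. Then

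$$\|v_j\|_X=\cos(\alpha/2)+\sin(\alpha/2)\tan(\beta_j/2).$$

As the $\beta_j$ vary, these values fill an open box, so some choice lies outside $\Sigma$. By Lemma 5, that polygon does not embed with distortion arbitrarily close to $1$.

Kwan, Sauermann and Zhao [16] proved that a polygon with $t$ vertices on a circle has extension complexity at most $24\sqrt t$. Here $t=4r\le16n^2$, so $\operatorname{xc}(B_X)\le96n$. ∎

## 4 Limits on Embeddings and Communication

**Removing the Weights.** Theorem 1 passes to simple graphs at polynomial cost. Let $m=\operatorname{xc}(B_X)$ and $0<\delta<1$. Any subset of $B_X$ with pairwise distances at least $\delta$ embeds with distortion $1+\varepsilon$ in simple graphs on $(m/(\varepsilon\delta))^{O(1)}$ nodes (Appendix B.1). For grids, a direct construction gives an explicit exponent.

**Theorem 4.** *Let $n\ge315$ and $s=\lfloor(n/315)^{1/3}\rfloor$. There are simple graphs $A_x$ on $n$ nodes, indexed by $x\in\{0,\dots,s\}^{s^2}$, such that*

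$$\frac cs\|x-y\|_\infty\le d(A_x,A_y)\le\frac{12}s\|x-y\|_\infty$$

*under each of the entry-wise $1$-norm, the Frobenius norm and the operator $2$-norm. Here $c>0$ is an absolute constant.*

The proof is in Appendix B.2.

**Feature Maps.** The following bounds hold regardless of the dimension of the feature vectors and the time spent computing them.

**Theorem 5.** *Every embedding of $d$ in Hilbert space or $L_1$ has distortion*

*(a) $\Omega(n)$ on undirected $n$-node graphs with integer weights between $0$ and $n^{O(1)}$, under every entry-wise or operator norm;*

*(b) $\Omega(n^{1/3})$ on simple $n$-node graphs, under the three norms of Theorem 4.*

We use a known property of grids, whose short proof is included in Appendix A.6.

**Lemma 6** (cf. [13]). *Embedding $\{0,\dots,2r\}^{2r^2}$, with the $\ell_\infty$ distance, in Hilbert space or $L_1$ requires distortion at least $r/16$.*

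**Proof of Theorem 5.** Apply Theorem 2 with $\varepsilon=1/10$ to the grid $\{0,1/t,\dots,1\}^N$. Multiply the weights by $tn^a$, for a large absolute constant $a$, and round them to integers. Rounding changes each distance by at most $n^2$. Hence

$$\{0,\dots,t\}^N\text{ embeds with distortion }2\text{ in graphs with weights in }\{0,\dots,tn^a\}.\tag{3}$$

For (a), apply Lemma 6 with $r=\lfloor\sqrt{N/2}\rfloor$ and $t=2r$. For (b), use Theorem 4 and $r=\lfloor s/2\rfloor$. ∎

**Communication.** Suppose that two parties hold $A$ and $B$ respectively. They want a number between $d(A,B)$ and $D\cdot d(A,B)$, with probability at least $2/3$. This model includes every scheme that compresses the graphs separately and then compares the results.

**Theorem 6.** *For undirected $n$-node graphs with integer weights between $0$ and $n^{O(1)}$, and for $1\le D\le n$, this task requires $\Omega(n^2/D^2)$ bits under every entry-wise or operator norm. On the same inputs, the chemical distance can be approximated within a factor $2$ using $O(n\log^2n)$ bits.*

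**Proof.** For $x,y\in\{0,\dots,t\}^N$, distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty=t$ requires $\Omega(N/t^2)$ bits of randomized communication [17]. Apply (3) with $t=\lfloor2D\rfloor+1$.

The upper bound is a standard random projection argument. The first party sends the inner products of $A$ with $O(n\log n)$ shared random sign matrices, using $O(\log n)$ bits for each. By [18] and a union bound, with high probability these determine all $n!$ values $\|A-PBP^\top\|_F$ to within ten percent. The second party takes the smallest estimate and rescales it. Shared randomness can be removed at a cost of $O(\log n)$ bits [19]. ∎

## 5 Conclusion

Under the entry-wise $1$-norm, the norms that occur in the doubly stochastic distance on weighted graphs of polynomial size are exactly those approximable by linear programs of polynomial size. This richness rules out a faithful Euclidean description of the kind that the orthogonal relaxation has.

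We have not determined the optimal Euclidean distortion. Bourgain's theorem [20] gives upper bounds of $O(n^2\log n)$ and $O(n^2)$ in the two settings of Theorem 5, after symmetrizing $d$ where needed. Closing these gaps remains open.

## A Proof of Lemmas 1–6

### A.1 Proof of Lemma 1

Let $R=E+[A,L]$. Since $A$ and $E$ are symmetric, $R-R^\top=[A,L+L^\top]$. Both $L$ and $L^\top$ are nonnegative between classes and nonpositive within classes. Therefore

$$|L|\le|L+L^\top|\le\kappa|R-R^\top|\le2\kappa\|R\|.\tag{4}$$

It follows that the minimum in (2) is attained, and that $R=0$ forces $L=0$ and $E=0$. Positive homogeneity is immediate, and $\tau_A$ is $1$-Lipschitz with respect to $\|\cdot\|$.

Now let $E=B-C$ and $P=\Pi+L$ with $L\in\mathcal L_\Pi$. Then

$$BP-PC=R+(B-A)L-L(C-A).$$

By (4), the last two terms together have norm at most $2n^3\delta|L|\le\theta\|R\|$.

In computing $d(B,C)$ we may replace $P$ by $\Pi P\Pi$, since this multiplies $BP-PC$ by $\Pi$ on both sides. After this replacement $P-\Pi\in\mathcal L_\Pi$, which gives the lower bound.

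A minimizer $L$ of (2) satisfies $|L|\le2\kappa\|E\|\le4n^2\kappa\delta\le1/n$. So $\Pi+L$ is doubly stochastic, which gives the upper bound. ∎

### A.2 Proof of Lemma 2

If $A$ is $\kappa$-rigid and $B\in\mathbb S_\Pi$ satisfies $|B-A|\le1/(4n\kappa)$, then $|[B-A,L]|\le|L|/(2\kappa)$. So $B$ is $2\kappa$-rigid, which proves openness.

Given $A\in\mathbb S^n$, choose a partition $\Pi$ that commutes with $A$ and has as few classes as possible. Put $A'=A\Pi$. Taking $P=\Pi$ shows that both distances vanish.

Suppose that $A'$ is not rigid for $\Pi$. By compactness, some nonzero $L\in\mathcal L_\Pi$ satisfies $[A,L]=[A',L]=0$. For small $t>0$, the matrix $\Pi+t(L+L^\top)$ is symmetric and doubly stochastic, and it commutes with $A$. The orthogonal projection onto its fixed space therefore commutes with $A$ as well.

This projection averages over the connected components of the support of $\Pi+t(L+L^\top)$. Each class of $\Pi$ is connected in that support, and $L$ joins at least two classes. This contradicts the choice of $\Pi$. ∎

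### A.3 Proof of Lemma 3

It suffices to obtain the ratio $1+O(\varepsilon)$ for $\varepsilon<1/4$. Until Step 4 we assume $n=4k$. We write $\mathcal L=\mathcal L_I$ for the cone of the partition into singletons.

**Step 1: the base graph.** Let $h=2k$. For a $k\times k$ matrix $M$, put

$$\widehat M=M\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\widetilde M=\begin{pmatrix}\widehat M&0\\0&\widehat M\end{pmatrix}.$$

Every entry of $M$, including each diagonal entry, occurs off the diagonal of $\widehat M$. Let $\widehat V=V\otimes(1,1)^\top\subset\mathbb R^h$. The matrices with rows and columns in $\widehat V$ are exactly the $\widehat W$ with $W\in\mathcal E_V$.

Choose an orthonormal basis $u_1,\dots,u_q$ of $(\widehat V+\mathbb R\mathbf 1)^\perp$, and note that $q\ge k$. For a parameter $0<\gamma\le1/n$, define

$$M_1=\sum_i i\,u_iu_i^\top,\qquad M_2=\sum_{i,j}u_iu_j^\top,\qquad G=u_1\mathbf 1^\top+\mathbf 1u_1^\top,$$

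$$A=\begin{pmatrix}I+M_1+\gamma G&I\\I&M_2\end{pmatrix},\qquad Y_0=\begin{pmatrix}J-hI&0\\0&J-hI\end{pmatrix}.$$

We have $[A,\widetilde W]=0$ for all $W\in\mathcal E_V$. The only nonzero block of $[A,Y_0]$ is $\gamma[G,J]$.

Let $\mathcal C$ be the cone of $n\times n$ matrices $Y$ with zero row and column sums whose off-diagonal blocks $Y_{12},Y_{21}$ are nonnegative. Define

$$\eta(Y)=-u_1^\top Y_{11}u_1/h.$$

Then $\eta(Y_0)=1$, and $\eta(\widetilde W)=0$ for $W\in\mathcal E_V$.

**Step 2: matrices that almost commute with $A$.** We show that there is an absolute constant $a\ge1$ with the following property. For each $Y\in\mathcal C$, with $\rho=\|[A,Y]\|$, some $W\in\mathcal E_V$ satisfies

$$\gamma|\eta(Y)|\le n^a\rho,\qquad|Y-\eta(Y)Y_0-\widetilde W|\le n^a\rho.\tag{5}$$

Write $O^*(\rho)$ for a quantity whose entries are at most $n^{O(1)}\rho$ in absolute value, uniformly in $V$ and $\gamma$.

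The blocks $Y_{12}$ and $Y_{21}$ have the same sum of entries, say $\omega$. Let $\chi$ be the indicator of the first $h$ nodes, and let $u=(u_1,0)\in\mathbb R^n$. Then $A\mathbf 1=\mathbf 1+\chi+\gamma hu$. Also $\chi^\top Y\chi=-\omega$ and $|\chi^\top Yu|=|\mathbf 1^\top Y_{21}u_1|\le\omega$. Thus

$$\chi^\top[A,Y]\mathbf 1=-\chi^\top Y\chi-\gamma h\,\chi^\top Yu\ge\omega/2.$$

Being nonnegative, $Y_{12}$ and $Y_{21}$ are therefore $O^*(\rho)$. So are $Y_{11}\mathbf 1$ and $\mathbf 1^\top Y_{11}$.

The blocks $(1,2)$, $(2,2)$ and $(1,1)$ of $[A,Y]$ now give, in turn,

$$Y_{22}-Y_{11}=O^*(\rho),\qquad[M_2,Y_{11}]=O^*(\rho),\qquad[M_1+\gamma G,Y_{11}]=O^*(\rho).$$

Multiply the last relation by $\mathbf 1$ on the right, and separately by $\mathbf 1^\top$ on the left. This shows that $\gamma Y_{11}u_1$ and $\gamma u_1^\top Y_{11}$ are $O^*(\rho)$, which proves the first part of (5). It also shows that $\gamma[G,Y_{11}]=O^*(\rho)$, and hence $[M_1,Y_{11}]=O^*(\rho)$.

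Distinct eigenvalues of $M_1$ differ by at least $1$, and its kernel is $\widehat V+\mathbb R\mathbf 1$. Together with the bounds on $Y_{11}\mathbf 1$ and $\mathbf 1^\top Y_{11}$, this gives

$$Y_{11}=\sum_iy_iu_iu_i^\top+\widehat{W'}+O^*(\rho),\qquad y_i=u_i^\top Y_{11}u_i,\quad W'\in\mathcal E_V.$$

Next, $u_i^\top[M_2,Y_{11}]u_1=y_1-y_i+O^*(\rho)$, so every $y_i$ equals $-h\eta(Y)+O^*(\rho)$. Finally, $J-hI$ differs from $-h\sum_iu_iu_i^\top$ by a multiple of the projection onto $\widehat V$. Absorbing this multiple in $W'$ proves (5).

**Step 3: computing $\tau_A$.** Enlarge $a$ so that also $\|[A,Y_0]\|\le n^a\gamma$, and fix $\gamma=\varepsilon n^{-2a}$. Define

$$\mu=\inf\{\|[A,Y]\|:Y\in\mathcal C,\ \eta(Y)=1\}.$$

By (5) and the choice $Y=Y_0$, we have $\varepsilon n^{-3a}\le\mu\le\varepsilon n^{-a}$. We claim that $A$ is rigid for $I$ and that, for all $K\in\mathcal K$,

$$\frac{\mu}{1+\varepsilon}\,\nu_V(K)\le\tau_A([\widetilde K,A])\le\frac{(1+\varepsilon)\mu}{1-2\varepsilon}\,\nu_V(K).\tag{6}$$

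The matrix $[\widetilde K,A]$ is symmetric. Substituting $Y=L-\widetilde K$ in (2) shows that the middle term is the least value of $\|[A,Y]\|$ subject to $Y+\widetilde K\in\mathcal L$.

Take any such $Y$, and let $\rho=\|[A,Y]\|$. Then $Y\in\mathcal C$, so $\eta(Y)\le\rho/\mu$. The off-diagonal entries of $Y_{11}+\widehat K$ are nonnegative. With $W$ from (5), this gives

$$(K+W)_{ij}\ge-\eta(Y)-n^a\rho\ge-(1+\varepsilon)\rho/\mu\quad\text{for all }i,j.\tag{7}$$

This proves the lower bound in (6).

For $K=0$, inequality (7) and the zero row sums of $W$ give $|W|\le2k\rho/\mu$. Then (5) gives $|Y|\le n^{O(1)}\rho/\varepsilon$ for every $Y\in\mathcal L$. So $A$ is $\kappa$-rigid with $\kappa=n^{O(1)}/\varepsilon$.

For the upper bound, choose $Y^*\in\mathcal C$ with $\eta(Y^*)=1$ and $\|[A,Y^*]\|\le(1+\varepsilon)\mu$. Subtracting the matrix $\widetilde W$ given by (5) preserves these properties, so we may assume $|Y^*-Y_0|\le2\varepsilon$. Within the two diagonal blocks, the off-diagonal entries of $Y^*$ are then at least $1-2\varepsilon$. If $W$ attains $\nu_V(K)$, the matrix

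$$Y=\frac{\nu_V(K)}{1-2\varepsilon}\,Y^*+\widetilde W$$

satisfies $Y+\widetilde K\in\mathcal L$. Since $[A,\widetilde W]=0$, this completes the proof of (6).

Now map $K$ to $A+t[\widetilde K,A]$. For $|K|\le1$ and a suitable $t=\varepsilon^2n^{-O(1)}$, Lemma 1 applies with $\theta\le\varepsilon$. Together with (6), it gives the required inequalities with scale at least $\varepsilon^3n^{-O(1)}$. Dividing by $n^{O(1)}$ and adding $J/2$ puts all weights in $[0,1]$.

**Step 4: additional nodes.** Let $n>4k$, and let $B,C$ be two of the graphs just built. Put $\Lambda=n+n^4/\varepsilon$, and extend them to $n$ nodes as $B^+=B\oplus\Lambda I$ and $C^+=C\oplus\Lambda I$. Clearly $d(B^+,C^+)\le d(B,C)$.

Conversely, let $P\in\mathbb W^n$ and $\rho=\|B^+P-PC^+\|$. The upper right block of $B^+P-PC^+$ is $(B-\Lambda I)P_{12}$. So the entries of $P_{12}$ have sum $\omega\le n^2\rho/(\Lambda-n)$.

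Adding a nonnegative matrix of total mass $\omega$ makes $P_{11}$ doubly stochastic. This changes each entry of $BP_{11}-P_{11}C$ by at most $\omega$. Hence $d(B,C)\le\rho+n^2\omega\le(1+\varepsilon)\rho$. Dividing all weights by $\Lambda$ finishes the proof. ∎

### A.4 Proof of Lemma 4

Write $B_X=\pi_0(Q)$, where $\pi_0$ is affine and $Q=\{q:s_i(q)\ge0,\ i\in[m]\}$ is a full-dimensional polytope with affine facet functions $s_i$. Let $c$ maximize $\prod_is_i$ over $Q$. The gradient of $\sum_i\log s_i$ vanishes at $c$, so

$$\sum_is_i(q)/s_i(c)=m\quad\text{for all }q.$$

Choose $c'\in Q$ with $\pi_0(c')=-\pi_0(c)$, and move the origin to $(c+c')/2$. Then $\pi_0$ is linear and $s_i(0)\ge s_i(c)/2>0$.

The functions $w_i(q)=s_i(q)/s_i(0)-1$ are linear, and $Q$ is defined by the inequalities $w_i\ge-1$. On $Q$ we have $\sum_iw_i\le m$. Append $m$ further coordinates, each equal to $-\frac1m\sum_{i\le m}w_i$. These are also at least $-1$ on $Q$.

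The resulting linear map $w$ takes values in $\mathbf 1^\perp\subset\mathbb R^{2m}$, and it is injective because $Q$ is bounded. Let $F$ be its image, and let $\pi=\pi_0\circ w^{-1}$. ∎

### A.5 Proof of Lemma 5

Rescale the embedding $f$ so that

$$\|x-y\|_X\le d(f(x),f(y))\le D\|x-y\|_X.\tag{8}$$

By Lemma 2 and the triangle inequality, we may assume that each $f(x)$ is rigid for some partition.

By Lemmas 1 and 2, each matrix rigid for $\Pi$ has a closed neighborhood $\mathcal U$ in $\mathbb S_\Pi$ that consists of rigid matrices and on which $d(B,C)\ge c_{\mathcal U}|B-C|$ for some $c_{\mathcal U}>0$. Countably many such neighborhoods cover the rigid matrices of all partitions. So some $f^{-1}(\mathcal U)$ has positive outer Lebesgue measure. Let $\Omega$ be its closure.

On $f^{-1}(\mathcal U)$, the map $f$ is Lipschitz with respect to $|\cdot|$. Extend it coordinate-wise from this set to a Lipschitz map $g:X\to\mathbb S_\Pi$. By continuity, $g(\Omega)\subseteq\mathcal U$, and $g$ satisfies (8) on $\Omega$.

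By the theorems of Rademacher and Lebesgue, $g$ is differentiable at some density point $x_0\in\Omega$. Let $A=g(x_0)$, and let $\Phi$ be the derivative there. For any $v\in X$, density provides points $x_t=x_0+tv+o(t)$ in $\Omega$ as $t\downarrow0$. Lemma 1 gives

$$d(g(x_t),g(x_0))=(1+o(1))\,\tau_A(t\Phi v+o(t)).$$

Divide (8) by $t$ and let $t\downarrow0$. ∎

### A.6 Proof of Lemma 6

Let $f$ map $\mathbb Z_{4r}^{r^2}$ to a Hilbert space. Choose a point $z$ and a coordinate $j$ uniformly. Let $\sigma$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. We claim that

$$\mathbb E\|f(z+2re_j)-f(z)\|^2\le16\,\mathbb E\|f(z+\sigma)-f(z)\|^2.\tag{9}$$

Expand both expectations by Parseval's identity. A frequency $\xi$ with $b$ odd coordinates has multiplier $4b/r^2$ in the first. In the second its multiplier is

$$2\Big(1-\prod_i\cos^2\frac{\pi\xi_i}{4r}\Big)\ge2\Big(1-\big(1-\tfrac1{4r^2}\big)^b\Big)\ge\frac b{4r^2}.$$

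This proves (9).

Map the torus to the grid by replacing each coordinate with its cyclic distances to $0$ and to $r$. The images of $z$ and $z+\sigma$ are at distance at most $1$. Adding $2re_j$ changes two grid coordinates by absolute amounts that sum to $2r$, so it moves the image by at least $r$.

For a Hilbert embedding of distortion $D$, inequality (9) now gives $r^2\le16D^2$. Distances in $L_1$ are squared Hilbert distances, so for an $L_1$ embedding it gives $r\le16D$. ∎

## B Simple Graphs

### B.1 Removing the Weights in Theorem 1

Apply Theorem 1 with $n=16m$ and error $\varepsilon/10$. Multiply the weights by a sufficiently large factor $(m/(\varepsilon\delta))^{O(1)}$ and round them to even integers. On a $\delta$-separated set, the distortion stays below $1+\varepsilon$.

Let $g$ be one more than the largest weight, and replace each node by $g$ nodes. Replace an off-diagonal weight $w$ by a $w$-regular bipartite graph, and a diagonal weight $w$ by a $w$-regular graph. This turns each $B$ into a simple graph $B'$. With $\Pi=I\otimes J_g/g$, we have $B'\Pi=\Pi B'=B\otimes J_g/g$.

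In computing $d(B',C')$ we may therefore replace $P$ by $\Pi P\Pi$. These are the matrices $Q\otimes J_g/g$ with $Q\in\mathbb W^n$, and for them

$$B'P-PC'=(BQ-QC)\otimes J_g/g.$$

Tensoring with $J_g/g$ preserves operator norms and multiplies the entry-wise $p$-norm by $g^{2/p-1}$. Thus all distances change by the same factor. ∎

### B.2 Proof of Theorem 4

**Construction.** Index the coordinates of $x$ by $i=(i_1,i_2)\in[s]^2$. The graph has $n_0=14s^3+7$ core nodes, in seven groups:

- a single node $a$;
- three pairs $C_j=\{c_j^+,c_j^-\}$, for $j=1,2,3$;
- two ordered sets $F_1,F_2$, each of size $s^3$;
- a set $H$, the disjoint union of $s^2$ sets $H_i$ of size $12s$.

The remaining $n-n_0\ge14n_0$ nodes form an ordered set $Z$. Note that $n=O(s^3)$.

Each node of $H_i$ has a *type* $z\in\{\pm1\}^3$. A type is *even* if $z_1z_2z_3=1$, and *odd* otherwise. In $A_x$, each even type occurs $s+x_i$ times in $H_i$, and each odd type occurs $2s-x_i$ times. The edges are as follows.

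1. The node $a$ is joined to $c_1^+,c_2^+,c_3^+$.
2. A node of type $z$ is joined to $c_j^{z_j}$ for $j=1,2,3$.
3. Each node of $H_i$ is joined to the first $i_1s^2$ nodes of $F_1$ and the first $i_2s^2$ nodes of $F_2$.
4. For $l=1,\dots,7$, each node of the $l$-th group is joined to the first $2ln_0$ nodes of $Z$.

The four even types sum to zero, as do the four odd types. Hence no degree depends on $x$. Fix $A=A_x$ and $B=A_y$.

**Upper Bound.** Let $t=(1+2\|x-y\|_\infty/s)^{-1}$. For each $i$, we couple the type $z$ of a uniform node of $H_i$ in $A$ with the type $z'$ of a uniform node of $H_i$ in $B$ so that

$$\mathbb E[z'\mid z]=tz,\qquad\mathbb E[z\mid z']=tz'.\tag{10}$$

Let $\mu,\mu'\in[\frac13,\frac23]$ be the probabilities that $z$ and $z'$ are even. By symmetry, assume $\Delta=\mu-\mu'\ge0$. Since $\Delta=(x_i-y_i)/(3s)$, we have $1-t\ge6t\Delta$. Assign

- mass $t\mu$ uniformly to the pairs $(z,z)$ with $z$ even;
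- mass $t(1-\mu')$ uniformly to the pairs $(z,z)$ with $z$ odd;
- mass $t\Delta$ uniformly to the pairs $(z,-z)$ with $z$ odd.

The unassigned even and odd masses of $z$ are $(1-t)\mu$ and $(1-t)(1-\mu)-2t\Delta$. Those of $z'$ are $(1-t)\mu'-2t\Delta$ and $(1-t)(1-\mu')$. All four are nonnegative. Couple these remainders independently. They have mean zero, so only the three listed parts contribute to the conditional expectations, and (10) follows.

Spread the mass of each pair of types uniformly over the corresponding pairs of nodes, and multiply by $12s$. This gives a doubly stochastic matrix on $H_i$. Let $P$ be block diagonal, with these matrices on the sets $H_i$, the matrix

$$\frac12\begin{pmatrix}1+t&1-t\\1-t&1+t\end{pmatrix}$$

on each $C_j$, and the identity elsewhere.

The adjacency between a node of type $z$ and $c_j^\pm$ is $(1\pm z_j)/2$. So (10) makes $AP-PB$ vanish between $H_i$ and $C_j$, in both directions. Edges of kinds 3 and 4 contribute nothing, since they agree in $A$ and $B$ and treat all nodes of a block of $P$ alike. Edges of kind 1 leave twelve entries of absolute value $(1-t)/2$. All three norms are therefore at most $6(1-t)\le12\|x-y\|_\infty/s$.

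**Lower Bound.** Let $P\in\mathbb W^n$ and $R=AP-PB$. Let $\rho$ be the operator $2$-norm of $R$, which is the smallest of the three norms. For a set $S$ of nodes with indicator $\chi_S$, put

$$\partial S=\sum_{u\in S,\,v\notin S}P_{uv}.$$

This quantity is invariant under complementation, and subadditive under unions and intersections. We use two estimates.

First, suppose that $A\chi_S=B\chi_S=f$, and that $f_u\ge f_v+g$ whenever $u\in T$ and $v\notin T$. In the identity

$$\chi_T^\top R\chi_S=\chi_T^\top A(P\chi_S-\chi_S)+(\chi_T-P^\top\chi_T)^\top f,$$

the left side is at most $n\rho$. The first term on the right is at least $-n\,\partial S$, and the second is at least $g\,\partial T$. Hence

$$g\,\partial T\le n(\rho+\partial S).\tag{11}$$

Second, for any nodes $u,c$ we have $|A_{uc}-(AP)_{uc}|\le\partial\{c\}$. Since the graphs are simple, this gives

$$\sum_{v:\,B_{vc}\ne A_{uc}}P_{uv}=|A_{uc}-(PB)_{uc}|\le\rho+\partial\{c\}.\tag{12}$$

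The degree ranges of $Z$ and of the seven groups are separated by gaps of at least $n_0$. Apply (11) with $S=[n]$, taking $T$ to be the set of nodes above one of these gaps. Each group is a difference of two such sets, so each group has $\partial=O(\rho)$.

Next take $S=F_1$ or $S=F_2$. The vector $f$ does not depend on $x$, and its entries are multiples of $s^2$. By (11), each superlevel set of $f$ has $\partial=O(n\rho/s^2)=O(s\rho)$. The set $H_i$ is a Boolean combination of $H$ and four such sets, so $\partial H_i=O(s\rho)$.

Inequality (12) with $u=c_j^+$ and $c=a$ gives $P_{c_j^+c_j^-}=O(\rho)$. Together with $\partial C_j=O(\rho)$, this gives $\partial\{c_j^+\}=O(\rho)$. Now apply (12) with $u\in H_i$ and $c=c_j^+$, for $j=1,2,3$. It shows that $u$ sends mass $O(\rho)$ to the nodes of $H_i$ whose type in $B$ differs from the type of $u$ in $A$.

Thus the $4(s+x_i)$ even nodes of $H_i$ in $A$ send all but $O(s\rho)$ of their mass to the $4(s+y_i)$ even nodes of $H_i$ in $B$. Each column of $P$ sums to one, so $x_i-y_i\le O(s\rho)$. The odd nodes give $y_i-x_i\le O(s\rho)$ in the same way. Therefore $\rho\ge c\|x-y\|_\infty/s$. ∎
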